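# On the Exact Limits of Testing the Anchor Words Assumption in Topic Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freyaldenhoven, Ke, Li & Montiel Olea (2023) showed that the existence of anchor words can be tested when documents are long enough. This paper determines how far that conclusion can be strengthened in finite samples. We use their multinomial model, with $V$ terms, a known number $K\le\min\{V,D\}$ of topics, document lengths $N_1,\dots,N_D$, and no lower bound on term frequencies. Tests may be randomized. The assumption is testable if and only if $3\le K<V$ and $\sum_d\min\{N_d,2\}\ge K+3$. Testability almost never extends to unbiasedness: unless $(V,K)=(4,3)$, every valid test with nontrivial power rejects with probability *below* its nominal level at some model that has no anchor word factorization, whatever the document lengths. When $(V,K)=(4,3)$, a strictly unbiased test exists if and only if every document has at least four words. For $3\le K\le V-2$, the smallest corpus that admits a valid, nontrivial test with exact level on the boundary of the null has between $2K\binom VK$ and $2K\binom VK+K+3$ words.

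JEL codes: C12, C39, C55

KEYWORDS: Anchor Words, Topic Models, Testability, Unbiased Tests, Similar Tests.

## 1 Introduction

A topic model describes each of $D$ documents as a mixture of $K$ distributions over a vocabulary of $V$ terms. Its parameters are commonly identified by assuming that every topic has an *anchor word*, a term that no other topic uses; see Donoho & Stodden (2003), Arora, Ge & Moitra (2012), and Bing, Bunea & Wegkamp (2020).

Freyaldenhoven, Ke, Li & Montiel Olea (2023), henceforth FKLM, showed that the data can contradict this assumption. They call the assumption *testable* if some test of level $\alpha$ has power above $\alpha$ at some alternative. They construct such a test under a high-level condition, which they verify when term frequencies are bounded below and the length of every document tends to infinity. They also show that the assumption is untestable when $K=2$ or $K=V$.

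Their result could be improved in two directions. One could ask for less data, since no explicit sample size is given. One could also ask for a better test, since power above $\alpha$ at one alternative is compatible with power below $\alpha$ at others. This paper finds the limit in both directions.

The first result (Theorem 1) decides testability for every configuration of the model. The assumption is testable if and only if
$$3\le K<V\qquad\text{and}\qquad \sum_{d=1}^D\min\{N_d,2\}\ge K+3 .$$
For $3\le K<V$, therefore, $K+3$ documents of one word each are enough and $K+2$ are not. In the same range, each model without an anchor word factorization is detected by some test if and only if every document has at least two words (Theorem 2).

The second result (Theorem 3) asks whether a single test can serve against all of these models. It cannot, except when $V=4$ and $K=3$. In every other case, a valid test whose power is at least $\alpha$ at all such models has power identically equal to $\alpha$. In the exceptional case we construct a test that is strictly unbiased and consistent, and we find the exact document lengths that unbiased testing requires.

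The remaining results concern two weaker requirements. For $3\le K\le V-2$, a valid test with nontrivial power that rejects with probability exactly $\alpha$ on the boundary of the null needs at least $2K\binom VK$ words, and this bound is sharp to within $K+3$ words (Theorem 4). In the applications of FKLM it exceeds $5\times10^8$. Outside the exceptional case, even asymptotic unbiasedness forfeits all power when the variation of topic shares across documents is of the order of the sampling error (Theorem 5).

The arguments build on classical ideas. Testability is a question about the convex hull of the null distributions (Kraft 1955); see Canay, Santos & Shaikh (2013) for related impossibility results in econometrics. Lehmann (1952) used analyticity of power functions to rule out unbiased tests of several inequalities, and Hirano & Porter (2012) and Andrews (2012) study related problems for moment inequalities. McCormack (2025) shows that unbiased testing in a multinomial model amounts to separating the two hypotheses by a polynomial. The contribution here is to settle these questions for anchor words, with explicit sample sizes.

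Section 2 describes the model and Section 3 states the results. Section 4 applies them to the corpora of FKLM, and Section 5 concludes. Appendix A contains the longer proofs.

## 2 Model

### 2.1 Notation

Fix $K\le\min\{V,D\}$. As in FKLM, the parameter space $\Theta$ consists of pairs of column-stochastic matrices $A\in\mathbb R^{V\times K}$ and $W\in\mathbb R^{K\times D}$, both of rank $K$, such that $A$ has no zero row. We write $P=AW$, and use $P_{v\bullet}$ and $P_{\bullet d}$ for rows and columns. A matrix is *positive* if all of its entries are.

Say that $A$ has the *anchor pattern* if there are distinct terms $v_1,\dots,v_K$ with $a_{v_kj}=0$ for all $j\ne k$. The null set $\Theta_0$ contains the pairs in $\Theta$ for which $A$ has this pattern. A matrix has an *anchor word factorization* if it equals $AW$ for some $(A,W)\in\Theta_0$.

A nonnegative matrix is *$K$-generated* if there is a set of at most $K$ of its rows of which every row is a nonnegative combination. For $(A,W)\in\Theta$, the product $AW$ has an anchor word factorization exactly when $A$ is $K$-generated (Lemma 1 in Appendix A.1).

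### 2.2 Statistical model

The columns of the count matrix $Y$ are independent, with
$$Y_{\bullet d}\sim\text{Multinomial}(N_d,P_{\bullet d}),\qquad N_d\ge1 .$$
Let $N_{\min}=\min_dN_d$, and fix $\alpha\in(0,1)$. A test is a function $\phi(Y)\in[0,1]$. It is *valid* if $\mathbb E_{AW}[\phi]\le\alpha$ on $\Theta_0$.

Listing the words of each document in uniformly random order produces independent *tokens*, where those from document $d$ have distribution $P_{\bullet d}$. Any $[0,1]$-valued function of the tokens and of auxiliary randomness defines a test, by taking its conditional expectation given $Y$.

### 2.3 Requirements on a test

A valid test has power at most $\alpha$ wherever $AW$ has an anchor word factorization (FKLM, Proposition 1). The relevant alternatives are therefore
$$\Theta_1^*\equiv\{(A,W)\in\Theta\mid AW\text{ has no anchor word factorization}\}.$$

**Definition 1.** *A valid test has* nontrivial power *if its power exceeds $\alpha$ at some point of $\Theta$, and the anchor words assumption is* testable *if such a test exists. A valid test is* unbiased *if its power is at least $\alpha$ on $\Theta_1^*$, and* strictly unbiased *if its power exceeds $\alpha$ on $\Theta_1^*$.*

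**Definition 2.** *A test is* similar on the boundary *if $\mathbb E_P[\phi]=\alpha$ whenever $P$ has an anchor word factorization and is a limit of products $A_nW_n$ with $(A_n,W_n)\in\Theta_1^*$.*

By continuity, every unbiased test is similar on the boundary.

Let $\mathcal P_0$ be the set of products $AW$ of column-stochastic $V\times K$ and $K\times D$ matrices in which $A$ has the anchor pattern, with no restriction on ranks or zero rows. This compact set is the closure of $\{AW\mid(A,W)\in\Theta_0\}$, by Lemma 1. We use the following elementary form of Kraft's criterion.

**Proposition 1.** *Let $P$ be column stochastic.*

*(i) If some function $f$ of the tokens satisfies $\mathbb E_P[f]>\max_{Q\in\mathcal P_0}\mathbb E_Q[f]$, then some valid test has power above $\alpha$ at $P$.*

*(ii) If the distribution of $Y$ under $P$ is a finite mixture of its distributions under elements of $\mathcal P_0$, then no valid test has power above $\alpha$ at $P$.*

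*Proof.* For (i), take $\phi=\alpha+\epsilon(f-\max_{Q\in\mathcal P_0}\mathbb E_Q[f])$ with $\epsilon>0$ small. For (ii), continuity gives $\mathbb E_Q[\phi]\le\alpha$ on $\mathcal P_0$ for every valid $\phi$, and mixing preserves this inequality. $\square$

## 3 Main Theoretical Results

### 3.1 When is the anchor words assumption testable?

We begin with the alternative that the test will detect. Suppose that $3\le K<V$, put $m=V-K+1\ge2$, and define
$$S_1=\{1,\dots,m\},\quad S_2=\{m,m+1\},\quad S_3=\{m+1,m+2\},\quad S_k=\{m+k-1\}\ \ (4\le k\le K).\tag{1}$$
Let $A^\circ$ be the matrix whose $k$-th column is uniform on $S_k$. It has rank $K$ and no zero row, and it is not $K$-generated (Lemma 2). For $V=4$ and $K=3$ it is, after relabeling, an instance of the example in Remark 3 of FKLM.

Suppose we observe two tokens from each of the first three topics and one from each remaining topic. An imitation with anchor words must respect the supports in (1). If it can produce two different words in both the second and third pairs, its rank forces the two tokens of the first pair to share a distribution. The anchor pattern then forces that distribution to omit a word of $S_1$, so the first two tokens coincide too often. This argument uses $K+3$ tokens, and the theorem shows that none can be spared.

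**Theorem 1.** *For every $K\le\min\{V,D\}$, all document lengths, and every $\alpha\in(0,1)$, the anchor words assumption is testable if and only if*
$$3\le K<V\qquad\text{and}\qquad\sum_{d=1}^D\min\{N_d,2\}\ge K+3.\tag{2}$$

*Proof.* See Appendix A.2. $\square$

**Remark 1.** Condition (2) allows $K=D$, which lies outside the range $2<K<\min\{V,D\}$ emphasized by FKLM. It also shows that length cannot always replace documents. One arbitrarily long document together with $K$ one-word documents never permits a test with nontrivial power.

The next result says when the converse of Proposition 1 of FKLM holds.

**Theorem 2.** *Let $3\le K<V$. The following are equivalent: (i) for each $(A,W)\in\Theta_1^*$, some valid test has power above $\alpha$ at $(A,W)$; (ii) $N_{\min}\ge2$.*

*Proof.* Suppose that $N_{\min}\ge2$, and let $P=AW$ with $(A,W)\in\Theta_1^*$. Let $\xi_d,\xi_d'\in\mathbb R^V$ be the indicator vectors of two tokens of document $d$, and set
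$$f=-\sum_d\langle\xi_d-P_{\bullet d},\,\xi_d'-P_{\bullet d}\rangle .$$
Then $\mathbb E_Q[f]=-\|Q-P\|_F^2$. By Lemma 1, $P$ lies outside the compact set $\mathcal P_0$, so Proposition 1(i) applies.

Suppose instead that some document has one word. Take $A=A^\circ$ and assign that document entirely to topic 3. Assign each other document entirely to one of the other topics, using each of them at least once. This parameter lies in $\Theta_1^*$. Conditioning on the word of the short document replaces its column by a point mass. The resulting matrix consists of point masses on $K-2$ terms and of copies of topics 1 and 2. It lies in $\mathcal P_0$ by Lemma 1(iv), so Proposition 1(ii) applies. $\square$

### 3.2 When does an unbiased test exist?

The test in Theorem 2 depends on the alternative. To see how a single test might work against all alternatives, take $V=4$ and $K=3$. Let $A_{-v}$ denote $A$ without row $v$. Up to scale, the only linear relation among the rows of $A$ has coefficients $\lambda_v=(-1)^v\det A_{-v}$. Both signs occur, because the rows are nonnegative and nonzero.

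A row is a nonnegative combination of the others exactly when its coefficient is nonzero and is the only one of its sign. This is the sign criterion behind Radon's (1921) theorem. Hence $A$ fails to be 3-generated exactly when two coefficients are positive and two are negative:
$$(A,W)\in\Theta_1^*\iff R(A)\equiv\prod_{v=1}^4\det A_{-v}>0.\tag{3}$$

For a triple $T$ of documents, let $W_T$ be the corresponding columns of $W$ and let $P_{-v,T}=A_{-v}W_T$. For any two triples $T$ and $T'$,
$$\det P_{-1,T}\,\det P_{-2,T}\,\det P_{-3,T'}\,\det P_{-4,T'}=R(A)\,(\det W_T)^2(\det W_{T'})^2.\tag{4}$$
The left-hand side has an unbiased estimator based on twelve tokens, and this yields an unbiased test. The next theorem shows that nothing comparable exists in any other dimension.

**Theorem 3.** *Let $3\le K<V$.*

*(i) If $(V,K)\ne(4,3)$, then for every $D\ge K$ and all document lengths, every unbiased test has rejection probability $\alpha$ at every point of $\Theta$.*

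*(ii) If $(V,K)=(4,3)$, an unbiased test with nontrivial power exists if and only if*
$$\sum_{d=1}^D\min\{\lfloor N_d/2\rfloor,2\}\ge6.\tag{5}$$

*(iii) If $(V,K)=(4,3)$, a strictly unbiased test exists if and only if $N_{\min}\ge4$. For fixed $D$, such tests can be chosen to have power tending to one at every point of $\Theta_1^*$ as $N_{\min}\to\infty$.*

*Proof.* See Appendix A.4. $\square$

**Remark 2.** Part (i) has a geometric explanation. Consider the "wall" of matrices $A$ in which $K$ given rows are linearly dependent. Part of this wall separates the null from the alternative, so power minus $\alpha$ must vanish on it to odd order. Unless $(V,K)=(4,3)$, another part of the same wall has the same hypothesis on both sides, and there the order must be even. A nonzero analytic function cannot do both. Obstructions by odd and even walls are a known tool in real algebraic geometry (Acquistapace, Andradas & Broglia 1999).

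**Remark 3.** The constructions establish thresholds and are not recommended for very small samples. At $A=A^\circ$, $W=\mathbb I_3$, for example, the quantity in (4) is only $1/4096$.

### 3.3 Tests that are similar on the boundary

A weaker goal than unbiasedness is to avoid being conservative on the boundary of the null. This can be achieved, but only with a very large corpus.

**Theorem 4.** *Let $3\le K\le V-2$ and $b=\binom VK$.*

*(i) If a valid test is similar on the boundary and its rejection probability is not constant on $\Theta$, then*
$$\sum_{d=1}^D\min\{N_d,2b\}\ge2Kb .$$

*(ii) If $K$ documents have at least $2b+1$ words each, and three of these have at least $2b+2$, then some valid test is similar on the boundary and has nontrivial power.*

*Proof.* See Appendix A.5. $\square$

Taking $D=K$ in (ii) shows that the smallest corpus admitting such a test has between $2Kb$ and $2Kb+K+3$ words.

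### 3.4 Asymptotically unbiased tests

Theorem 3 does not say how large the bias of a test must be, so one might hope to escape it by letting the bias vanish asymptotically. This also has a cost. Fix $(V,K,D)$ and let $N_d=N\to\infty$. A sequence of tests $\phi_N$ is *asymptotically unbiased* if
$$\limsup_N\ \sup_{\Theta_0}\mathbb E[\phi_N]\le\alpha\le\liminf_N\ \inf_{\Theta_1^*}\mathbb E[\phi_N].$$
Consider the topic shares
$$W_N=w\mathbf 1^\top+N^{-1/2}Z,$$
where $w$ is a positive probability vector and the columns of $Z\in\mathbb R^{K\times D}$ sum to zero.

**Theorem 5.** *Let $3\le K<V$ and $(V,K)\neq(4,3)$. Let $A$ be column stochastic, of rank $K$, and without zero rows.*

*(i) Every asymptotically unbiased sequence satisfies $\mathbb E_{AW_N}[\phi_N]\to\alpha$, for all $w$ and $Z$.*

*(ii) There are valid tests $\psi_N$ with the following property. If $A$ is not $K$-generated, then for every $w$ and every $\epsilon>0$ there is a $Z$ with $\liminf_N\mathbb E_{AW_N}[\psi_N]\ge1-\epsilon$.*

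*Proof.* See Appendix A.6. $\square$

## 4 Implications for the Empirical Application

FKLM study two corpora of $D=148$ transcripts from the Federal Open Market Committee. The corpus sizes below are computed from the average document lengths that they report.

| Corpus | $V$ | $K$ | Words in the corpus | $K+3$ | $2K\binom VK$ |
|---|---|---|---|---|---|
| FOMC1 | 200 | 4 | about 342,000 | 7 | 517,479,600 |
| FOMC2 | 150 | 5 | about 126,000 | 8 | 5,916,000,300 |

Taking $K$ as known, Theorem 1 shows that the assumption is testable at the actual dimensions of both corpora, with no asymptotic approximation. By Theorem 3, every valid test with nontrivial power is biased in both. By Theorem 4, every such test also rejects with probability below $\alpha$ somewhere on the boundary of the null. Avoiding this would take more than a thousand times as much text, whatever the statistic or critical value.

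## 5 Conclusion

For $3\le K<V$, three versions of testability have three different answers. Detecting some violation of the anchor words assumption takes $K+3$ words, counting at most two per document. Detecting each violation with its own test takes two words in every document. Detecting all violations with one test takes four words in every document, and is possible only with four terms and three topics.

These results treat $K$ as known and allow arbitrarily rare terms. A lower bound on term frequencies shrinks the null, and the necessity of (2) is not claimed under such a restriction.

## A Main Appendix

### A.1 The null set

Part (iii) of the first lemma is the standard geometric description of separability. Part (iv) extends the rank-two observation in Remark 2 of FKLM.

**Lemma 1.**

*(i) $\mathcal P_0$ is compact and is the closure of $\{AW\mid(A,W)\in\Theta_0\}$.*

*(ii) Every $K$-generated column-stochastic $V\times D$ matrix lies in $\mathcal P_0$. Conversely, if $A$ and $W$ are nonnegative, $A$ has the anchor pattern, and $AW$ has no zero row, then $AW$ is $K$-generated.*

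*(iii) For $(A,W)\in\Theta$, the following are equivalent: $AW$ has an anchor word factorization; $AW\in\mathcal P_0$; $A$ is $K$-generated.*

*(iv) Let $Q$ be a column-stochastic $V\times D$ matrix. Suppose that some columns are point masses on terms in a set $J$, and that the others span a space of dimension at most $r\le2$. If $|J|+r\le K$, then $Q\in\mathcal P_0$.*

*Proof.* (i) The set is a continuous image of a compact set. Given $AW\in\mathcal P_0$, let $A'$ be column stochastic with zeros only where the anchor pattern of $A$ requires them, and let $W'$ be column stochastic of rank $K$. Then $((1-t)A+tA',(1-t)W+tW')\in\Theta_0$ for all but finitely many $t\in(0,1)$.

(ii) Let $Q$ be column stochastic and $K$-generated. Enlarge its generating set to exactly $K$ rows, which form a matrix $Q_S$. Then $Q=BQ_S$, where $B\ge0$ contains an identity matrix in those rows. Let $\Lambda$ be the diagonal matrix of column sums of $B$. The matrix $B\Lambda^{-1}$ is column stochastic and has the anchor pattern. The matrix $\Lambda Q_S$ is column stochastic because $\mathbf 1^\top\Lambda Q_S=\mathbf 1^\top Q$.

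For the converse, row $v_k$ of $AW$ equals $a_{v_kk}W_{k\bullet}$. This row is nonzero, so $a_{v_kk}>0$, and the rows $v_1,\dots,v_K$ generate all the others.

(iii) Suppose that $AW=A'W'$ as in the definition of $\mathcal P_0$. Since $AW$ has rank $K$ and no zero row, $(A',W')\in\Theta_0$. This gives the first equivalence. The map $x\mapsto xW$ is injective, so $A$ is $K$-generated exactly when $AW$ is. The second equivalence now follows from (ii).

(iv) The rows outside $J$ vanish on the point-mass columns, so they span a space of dimension at most $r$. A finite set of nonnegative vectors in a space of dimension at most $r\le2$ is generated by at most $r$ of its members. Adding the rows in $J$ shows that $Q$ is $K$-generated. $\square$

**Lemma 2.** *Let $3\le K<V$. Let $Q$ be a nonnegative matrix with $V$ rows whose columns are divided into $K$ blocks. Suppose that row $v$ is nonzero on block $k$ exactly when $v$ belongs to the set $S_k$ in (1). Then $Q$ is not $K$-generated.*

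*Proof.* Rows $1,\dots,m-1$ occupy only block 1. Rows $m$, $m+1$ and $m+2$ occupy blocks $\{1,2\}$, $\{2,3\}$ and $\{3\}$, respectively. Each of the last $K-3$ rows occupies a block of its own.

A nonnegative representation of a row can use only rows that occupy a subset of its blocks. A generating set must therefore contain one of the rows $1,\dots,m-1$, the row $m+2$, and the last $K-3$ rows. It must also contain both $m$ and $m+1$: these are the only rows that occupy block 2, and neither can be used to represent the other. This makes $K+1$ rows. $\square$

### A.2 Proof of Theorem 1

Call a document *short* if $N_d=1$ and *long* otherwise. If $\ell$ documents are long, the sum in (2) equals $D+\ell$.

**Sufficiency.** Assume (2). Select $K+3$ tokens in $K$ blocks, with two tokens in each of blocks 1, 2, 3 and one in each other block, so that no document contributes to two blocks. This can be done by taking $\min\{\ell,3\}$ of the pairs from single long documents, which uses $K+3-\min\{\ell,3\}\le D$ documents in total.

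Let $W^\circ$ assign the documents of block $k$ entirely to topic $k$, and any unused documents to topic 1. Then $(A^\circ,W^\circ)\in\Theta$. Write $P^\circ=A^\circ W^\circ$.

Let $O$ be the indicator that, for some $k$, a token of block $k$ falls outside $S_k$. Let $I$ be the indicator that the two tokens of block 2 differ and the two tokens of block 3 differ. Define
$$f=I\cdot\Big(\frac1{m-1}-\mathbf 1\{\text{the two tokens of block 1 coincide}\}\Big).$$
Then $|f|\le1$, $\mathbb E_{P^\circ}[O]=0$, and
$$\mathbb E_{P^\circ}[f]=\frac14\Big(\frac1{m-1}-\frac1m\Big)\equiv2\eta>0 .$$

We claim that
$$Q\in\mathcal P_0\ \text{ and }\ \mathbb E_Q[O]=0\quad\Longrightarrow\quad\mathbb E_Q[f]\le0.\tag{6}$$
Let $\tilde Q$ be the $V\times(K+3)$ matrix of distributions of the selected tokens under $Q$. Its columns are columns of $Q$, so $\tilde Q=A\tilde W$ with $A$ having the anchor pattern and $\tilde W\ge0$. In particular, its rank is at most $K$. The columns of block $k$ are supported on $S_k$. If $q$ and $q'$ are the columns of block 1, independence gives
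$$\mathbb E_Q[f]=\mathbb E_Q[I]\Big(\frac1{m-1}-\langle q,q'\rangle\Big).$$
We may assume that $\mathbb E_Q[I]>0$. Then, for $k=2,3$, each term of $S_k$ has positive probability in some column of block $k$.

Suppose that $q\ne q'$. Distinct probability vectors are linearly independent. Append to them a column of block 2 that is positive at $m+1$, then a column of block 3 that is positive at $m+2$, and then the $K-3$ single columns. Each appended column is positive in a coordinate where all earlier ones vanish. This gives $K+1$ independent columns, a contradiction. Hence $q=q'$.

If $q$ were positive on all of $S_1$, then $\tilde Q$ would have no zero row. It would be $K$-generated by Lemma 1(ii), contradicting Lemma 2. Thus $q$ is supported on at most $m-1$ terms, and $\langle q,q\rangle\ge1/(m-1)$. This proves (6).

The set $\{Q\in\mathcal P_0\mid\mathbb E_Q[f]\ge\eta\}$ is compact. By (6), there is a $c>0$ such that $\mathbb E_Q[O]\ge c$ on this set. The statistic $f^*=f-O/c-\eta$ therefore satisfies
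$$\mathbb E_Q[f^*]\le0\ \text{ for all }Q\in\mathcal P_0,\qquad\mathbb E_{P^\circ}[f^*]=\eta>0.\tag{7}$$
Proposition 1(i) gives testability.

**Necessity.** If $K\le2$ or $K=V$, every $AW$ lies in $\mathcal P_0$, by Lemma 1(iv) or 1(ii) respectively. It remains to treat $3\le K<V$ with $D+\ell\le K+2$.

By continuity, it is enough to show that valid tests have power at most $\alpha$ when $A$ and $W$ are positive. We verify the condition of Proposition 1(ii). To *reveal* a short document is to condition on its word, which replaces its column by a point mass. We can also condition on the topic from which its word is drawn, which replaces its column by a column of $A$. Since $D\ge K$, there are three cases.

*Case 1: $D=K$ and $\ell\le2$.* Reveal the $K-\ell$ short documents and apply Lemma 1(iv) with $r=\ell$.

*Case 2: $\ell=0$ and $D=K+e$ with $e\in\{1,2\}$.* Condition on all the topics. If some topic is drawn at least $e+1$ times, keep $e+1$ of its documents, reveal the other $K-1$, and apply Lemma 1(iv) with $r=1$. Otherwise $e=2$, and two topics are each drawn twice. Keep those four documents, reveal the other $K-2$, and apply Lemma 1(iv) with $r=2$.

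*Case 3: $\ell=1$ and $D=K+1$.* Let $p=Aw$ be the column of the long document. Condition on the topics of the $K$ short documents. If two of them share a topic, reveal the other $K-2$ and apply Lemma 1(iv) with $r=2$.

Otherwise, number the short documents so that document $k$ has topic $k$. Their words $y=(y_1,\dots,y_K)$ have distribution $\mu(y)=\prod_ka_{y_kk}$. We decompose $\mu$ by a random coloring of the vocabulary, in the spirit of Alon, Yuster & Zwick (1995). Give the terms independent colors $\sigma(v)\in\{1,\dots,K\}$, with
$$\mathbb P(\sigma(v)=k)=a_{vk}w_k/p_v .$$
Independence, and the fact that a term has only one color, give
$$\frac1{w_1\cdots w_K}\,\mathbb E_\sigma\Big[\prod_{k=1}^Kp_{y_k}\mathbf 1\{\sigma(y_k)=k\}\Big]=\mu(y)\,\mathbf 1\{y_1,\dots,y_K\text{ are distinct}\}.\tag{8}$$
Colorings that omit a color contribute zero. For each other coloring, let $p^{\sigma,k}$ be $p$ conditioned on the terms of color $k$.

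By (8), $\mu$ is a nonnegative combination of the product distributions $p^{\sigma,1}\otimes\dots\otimes p^{\sigma,K}$ and of point masses at vectors $y$ with a repeated term. Comparing total masses shows that the coefficients sum to one.

Adjoin the long document to each component. In the matrix $[p,p^{\sigma,1},\dots,p^{\sigma,K}]$, rows of the same color are positive multiples of each other, so the matrix is $K$-generated. In a component with a repeated term, the point masses occupy at most $K-1$ terms, so Lemma 1(iv) applies with $r=1$. Every component thus lies in $\mathcal P_0$. $\square$

### A.3 Walls

Given a test $\phi$, define a polynomial on $V\times D$ matrices by
$$F(P)=\sum_Y(\phi(Y)-\alpha)\prod_{d}\Big(\frac{N_d!}{\prod_vY_{vd}!}\prod_vp_{vd}^{Y_{vd}}\Big),\qquad G(A,W)\equiv F(AW).\tag{9}$$
The polynomial $F$ is homogeneous of degree $N_d$ in column $d$, and equals $\mathbb E_P[\phi]-\alpha$ when $P$ is column stochastic.

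Let $A$ and $W$ be positive matrices of rank $K$, not necessarily stochastic. Normalize the columns of $A$, absorb the factors into $W$, and then normalize the columns of $W$. This gives a point of $\Theta$, and changes neither the sign of $G$ nor whether $A$ is $K$-generated. By Lemma 1(iii), a valid test therefore has $G(A,W)\le0$ when $A$ is $K$-generated. An unbiased test also has $G(A,W)\ge0$ when it is not.

Let $\mathcal X$ be the affine space of real $V\times K$ matrices whose rows $x_1,\dots,x_V$ each sum to one. Let $\mathcal X_+$ be its positive elements of rank $K$. Let $\theta$ collect the rows $x_v$ with $v\ne K$, together with numbers $c_1,\dots,c_{K-1}$ that sum to one. Thus $\theta$ ranges over an affine space. Define $X(\theta,t)\in\mathcal X$ by supplying the missing row:
$$x_K=(1-t)\sum_{k<K}c_kx_k+t\,x_{K+1}.\tag{10}$$

**Lemma 3.** *Let $3\le K<V$. There are nonempty open sets $U_1,U_2,U_3$ of values of $\theta$, defined in the cases indicated, such that for each $\theta$ in the set and all sufficiently small $|t|$ we have $X(\theta,t)\in\mathcal X_+$ and:*

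*(i) for $\theta\in U_1$, $X(\theta,t)$ is $K$-generated if and only if $t\ge0$;*

*(ii) for $V\ge K+2$ and $\theta\in U_2$, it is $K$-generated;*

*(iii) for $V=K+1\ge5$ and $\theta\in U_3$, it is not $K$-generated.*

*Proof.* Suppose that $K+1$ positive vectors span $\mathbb R^K$, and that their linear relation has at least two coefficients of each sign. The relation is unique up to scale, so none of the vectors is a nonnegative combination of the others. Their cone then has $K+1$ extreme rays and cannot be generated by $K$ vectors.

(i) Let $x_1,\dots,x_{K-1},x_{K+1}$ be positive and linearly independent. Let the rows $x_v$ with $v>K+1$ lie in the relative interior of their convex hull, and let all $c_k>0$. For small $t\ge0$, every row lies in this hull. For small $t<0$,
$$x_K+|t|x_{K+1}=(1-t)\sum_{k<K}c_kx_k ,$$
which has at least two terms on each side because $K\ge3$. The cone of all rows equals the cone of these $K+1$ rows, so the matrix is not $K$-generated.

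(ii) Let $x_1,\dots,x_{K-2},x_{K+1},x_{K+2}$ be positive and linearly independent. Let $x_{K-1}$ and the rows $x_v$ with $v>K+2$ lie in the relative interior of their convex hull, and let all $c_k>0$. Then $x_K$ also lies in the relative interior for small $|t|$.

(iii) Let $x_1,\dots,x_{K-1},x_{K+1}$ be positive and linearly independent. Take $c_1<0$ and $c_2,\dots,c_{K-1}>0$ such that $\sum_kc_kx_k$ is positive. In the relation (10), $x_K$ and $x_1$ have one sign, and $x_2,\dots,x_{K-1}$ have the other. The second group has $K-2\ge2$ members. $\square$

**Lemma 4.** *Let $3\le K<V$ and $(V,K)\ne(4,3)$. Let $\Phi$ be real analytic on $\mathcal X$. Suppose that $\Phi\le0$ on the $K$-generated elements of $\mathcal X_+$ and $\Phi\ge0$ on its other elements. Then $\Phi\equiv0$.*

*Proof.* Suppose not. The image of $(\theta,t)\mapsto X(\theta,t)$ contains an open subset of $\mathcal X$, so $\Phi(X(\theta,t))$ is a nonzero analytic function. Expand it in $t$ at $t=0$, and let $g(\theta)t^r$ be the first term whose coefficient is not identically zero. The function $g$ is analytic on an affine space, so it is nonzero somewhere in every nonempty open set.

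At a point of $U_1$ where $g\ne0$, the sign conditions force $r$ to be odd. Since $(V,K)\ne(4,3)$, one of $U_2$ and $U_3$ is defined. At a point of that set where $g\ne0$, the sign conditions force $r$ to be even. $\square$

The next two lemmas turn vanishing on walls into lower bounds on document lengths. They use a standard fact: a real polynomial $H$ that vanishes wherever the determinant $\Delta$ of a square matrix of variables vanishes is divisible by $\Delta$. Additional variables are allowed. To see this, write $\Delta=\Delta'x+\Delta''$, where $x$ is one entry. Division in $x$ gives $(\Delta')^nH=H_1\Delta+H_2$ for some $n$, with $H_2$ free of $x$. The remainder $H_2$ vanishes wherever $\Delta'\ne0$, so it is zero. Since $\Delta$ is irreducible and does not divide $\Delta'$, it divides $H$.

**Lemma 5.** *Let $3\le K<V$, and let $\phi$ be similar on the boundary. Then $G$ is divisible by the product of all $K\times K$ minors of $A$. If $\phi$ is also valid and $V\ge K+2$, then $G$ is divisible by the square of this product.*

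*Proof.* The minors are irreducible and pairwise nonproportional, and the terms can be relabeled. It is therefore enough to treat the minor $\Delta(A)$ of the first $K$ rows.

Suppose that a polynomial $H(A,W)$ vanishes at $A=\operatorname{diag}(s)X(\theta,0)$ for all $(s,\theta,W)$ in a nonempty open set. Then it does so for all $(s,\theta,W)$. The matrices of this form include every $A$ with $\Delta(A)=0$ whose row sums are nonzero and whose first $K-1$ rows are independent. Such matrices are dense in $\{\Delta=0\}$, so $\Delta$ divides $H$.

Take $\theta\in U_1$, $s$ positive, and $W$ positive of rank $K$. By Lemma 3(i), the normalized model at $t=0$ lies on the boundary, so $G$ vanishes there. Hence $G=\Delta H$ for some polynomial $H$.

For the second assertion, take $\theta\in U_2$ instead. Along $A=\operatorname{diag}(s)X(\theta,t)$,
$$\Delta(A)=t\,s_1\cdots s_K\det(x_1,\dots,x_{K-1},x_{K+1}).$$
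The last determinant is nonzero, because $x_{K-1}$ gives positive weight to the vertex $x_{K+2}$. Validity gives $\Delta H\le0$ for small $t$ of either sign, so $H=0$ at $t=0$. Hence $\Delta$ divides $H$. $\square$

Let $\mathcal L$ be the set of real $K\times D$ matrices of rank less than $K$. A polynomial *vanishes to order $r$* on a set if all its partial derivatives of order less than $r$ vanish there.

**Lemma 6.** *(i) If $G$ in (9) is divisible by a product of $r$ minors of $A$ of size $K$, with repetitions allowed, then $G(A,\cdot)$ vanishes to order $r$ on $\mathcal L$ for every $A$.*

*(ii) If a nonzero polynomial $g(W)$ has degree at most $n_d$ in column $d$ and vanishes to order $r$ on $\mathcal L$, then $\sum_d\min\{n_d,r\}\ge Kr$.*

*Proof.* (i) Write $G=\Pi(A)H(A,W)$, where $\Pi$ is the product of minors. For every $K\times K$ matrix $M$,
$$G(A,MW)=G(AM,W)=(\det M)^r\,\Pi(A)H(AM,W).\tag{11}$$
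Let $W\in\mathcal L$, and choose a unit vector $u$ with $u^\top W=0$. The matrix $M_t=\mathbb I-(1-t)uu^\top$ has determinant $t$. For every $W'$,
$$W+tW'=M_t\big(W+t(\mathbb I-uu^\top)W'+uu^\top W'\big).$$
By (11), $t^r$ divides $G(A,W+tW')$. Since $W'$ is arbitrary, (i) follows.

(ii) Fix $W$ with $g(W)\ne0$. The polynomial $h(M)=g(MW)$ vanishes to order $r$ on the singular matrices, so it is divisible by $(\det M)^r$. Indeed, suppose that $h=(\det M)^ih_1$ with $i<r$. The gradient of the determinant is nonzero at matrices of rank $K-1$, so $h_1$ vanishes at these matrices. By density it vanishes at all singular matrices, and so is divisible by $\det M$.

Let $J=\{d\mid n_d>r\}$ and $j=|J|$. If $j\ge K$, the conclusion is immediate. Otherwise, choose a $j$-dimensional subspace containing the columns of $W$ indexed by $J$. Let $M_t$ be the identity on this subspace and multiplication by $t$ on its orthogonal complement. The polynomial $t\mapsto g(M_tW)$ is nonzero at $t=1$, is divisible by $t^{(K-j)r}$, and has degree at most $\sum_{d\notin J}n_d$. Therefore
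$$\sum_d\min\{n_d,r\}=jr+\sum_{d\notin J}n_d\ge Kr.\qquad\square$$

### A.4 Proof of Theorem 3

**Part (i).** Fix a positive vector $s$ and a positive $W$ of rank $K$. The polynomial $X\mapsto G(\operatorname{diag}(s)X,W)$ satisfies the hypotheses of Lemma 4, so it is zero. Hence $G$ vanishes on an open set, and therefore everywhere.

**Sufficiency in (ii) and (iii).** Given a triple $T$ and a term $v$, take one token from each document of $T$. Form the $4\times3$ matrix of their indicator vectors, delete row $v$, and take the determinant. The result lies in $\{-1,0,1\}$. By multilinearity and independence, its mean is $\det P_{-v,T}$. Multiplying four such determinants, computed from disjoint tokens, gives a variable $\zeta_{T,T'}\in\{-1,0,1\}$ whose mean is (4). A document supplies two tokens for each of the two triples that contains it.

Under (5), choose integers $0\le m_d\le\min\{\lfloor N_d/2\rfloor,2\}$ with sum 6. Put the documents with $m_d=2$ in both triples, and divide those with $m_d=1$ equally between them. By (3) and (4),
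$$\phi=\alpha+\min\{\alpha,1-\alpha\}\,\zeta_{T,T'}$$
is unbiased and has nontrivial power.

If $N_{\min}\ge4$, form $n=\lfloor N_{\min}/4\rfloor$ disjoint batches, each with four tokens from every document. In each batch, independently draw $T$ uniformly and record a success with probability $(1+\zeta_{T,T})/2$. This produces $n$ independent Bernoulli trials with success probability
$$\frac12+\frac{R(A)}2\binom D3^{-1}\sum_T(\det W_T)^4 .$$
The sum is positive because $W$ has rank 3. By (3), the success probability exceeds $1/2$ exactly on $\Theta_1^*$. Apply the randomized one-sided binomial test that has level exactly $\alpha$ at $1/2$. Its power is strictly increasing in the success probability, and tends to one at every value above $1/2$ as $n\to\infty$.

**Necessity in (iii).** An unbiased test is similar on the boundary. By Lemmas 5 and 6(i), $G(A,\cdot)$ vanishes to order 4 on $\mathcal L$.

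Suppose that $N_d\le3$. Choose $(A,W)\in\Theta_1^*$ such that the columns of $W$ other than column $d$ span a plane, and let $w'$ be one of those columns. Replace column $d$ by $w'+t(W_{\bullet d}-w')$. Then $G$ becomes a polynomial in $t$ of degree at most 3 that vanishes to order 4 at $t=0$. It is identically zero, so the power at $(A,W)$ equals $\alpha$.

**Necessity in (ii).** Let the test be unbiased with nontrivial power, so that $G\not\equiv0$. The positive matrices with $R(A)>0$ form a nonempty open set. Fix one for which $g=G(A,\cdot)$ is nonzero. Then $g\ge0$ on positive matrices, and, as above, $g$ vanishes to order 4 on $\mathcal L$. We replace $g$ by a polynomial with even degrees and the same order of vanishing.

Let $w_0=(1,1,1)^\top/3$, and let $E$ be the plane of vectors with zero sum. On $E^D$, define
$$\tilde g(z)=g(w_0+z_1,\dots,w_0+z_D).$$
This polynomial is nonzero, because $g$ is homogeneous in each column, and it is nonnegative near the origin. Its lowest nonzero homogeneous component $g_0$ is therefore nonnegative on all of $E^D$. The degree $n_d$ of $g_0$ in $z_d$ must then be even, so $n_d\le2\lfloor N_d/2\rfloor$.

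The matrix with columns $w_0+z_d$ lies in $\mathcal L$ exactly when the points $z_1,\dots,z_D$ lie on an affine line. Every derivative of $\tilde g$ of order at most 3 vanishes on these configurations. They form a set invariant under scaling, so every homogeneous component of each such derivative also vanishes there. Thus $g_0$ vanishes to order 4 on collinear configurations.

Let $s_d$ denote the sum of column $d$ of $W$, and set
$$\hat g(W)=\Big(\prod_ds_d^{n_d}\Big)\,g_0\big(W_{\bullet1}/s_1-w_0,\dots,W_{\bullet D}/s_D-w_0\big).$$
This is a nonzero polynomial of degree $n_d$ in column $d$. By the chain rule, it vanishes to order 4 at the points of $\mathcal L$ where all $s_d\ne0$. These points are dense in $\mathcal L$, so it does so on all of $\mathcal L$. Lemma 6(ii) gives $\sum_d\min\{n_d,4\}\ge12$, which implies (5). $\square$

### A.5 Proof of Theorem 4

**Part (i).** The polynomial $G$ is nonzero. By Lemma 5, it is divisible by a product of $2b$ minors. Choose $A$ with $G(A,\cdot)\not\equiv0$, and apply both parts of Lemma 6 with $r=2b$ and $n_d=N_d$.

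**Part (ii).** Let $T$ be the given set of $K$ documents, and let $P_{S,T}$ denote the submatrix of $P$ with rows $S$ and columns $T$. As in Appendix A.4, $2b$ tokens from each document of $T$ give an unbiased estimator $\zeta$ of
$$\rho(P)=\prod_{|S|=K}(\det P_{S,T})^2 .$$
Each of these documents has a token left, and three of them have two. From the remaining tokens, construct the statistic $f^*$ in (7). By independence,
$$\mathbb E_P[\zeta f^*]=\rho(P)\,\mathbb E_P[f^*].$$
For small $\epsilon>0$, the test $\phi=\alpha+\epsilon\zeta f^*$ is therefore valid. Parameters with $\rho(AW)>0$ are dense in $\Theta$, and $\mathbb E_P[f^*]>0$ near $P^\circ$, so the test has nontrivial power.

It remains to show that $\rho=0$ on the boundary. Suppose that $P$ has an anchor word factorization and $\rho(P)>0$. Each non-anchor row is a nonnegative combination of the $K$ anchor rows. By Cramer's rule on the columns $T$, all its coefficients are nonzero, and hence positive. For every nearby matrix of rank $K$, the same rows form a basis of the row space, and the coefficients remain positive. Such matrices are $K$-generated, so $P$ is not a limit of products from $\Theta_1^*$. $\square$

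### A.6 Proof of Theorem 5

Put $p=Aw$, which is positive, and define
$$X^*=\operatorname{diag}(p)^{-1}A\operatorname{diag}(w)\in\mathcal X,\qquad B^*=\operatorname{diag}(w)^{-1}Z .$$

**Part (i).** For a complex $V\times K$ matrix $X$ whose rows sum to one, and for $B\in\mathbb C^{K\times D}$, define
$$Q_N(X,B)_{vd}=p_v\,\frac{1+N^{-1/2}(XB)_{vd}}{1+N^{-1/2}(p^\top XB)_d}\equiv p_v\big(1+N^{-1/2}h_{vd}\big).$$
Then $\sum_vp_vh_{vd}=0$ and $Q_N(X^*,B^*)=AW_N$. On any bounded set of $(X,B)$, the $h_{vd}$ are holomorphic and uniformly bounded for large $N$.

Let $F_N$ be the polynomial (9) for $\phi_N$, and let $\Phi_N(X,B)=F_N(Q_N(X,B))$. Then
$$\Phi_N=\mathbb E_{p\mathbf 1^\top}\Big[(\phi_N-\alpha)\prod_{v,d}\big(1+N^{-1/2}h_{vd}\big)^{Y_{vd}}\Big].$$
The Cauchy–Schwarz inequality and the identity $\sum_vp_vh_{vd}=0$ give
$$|\Phi_N|^2\le\prod_d\Big(1+\frac1N\sum_vp_v|h_{vd}|^2\Big)^N\le\exp\Big(\sum_{v,d}p_v|h_{vd}|^2\Big).$$
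By Montel's theorem, every subsequence has a further subsequence along which $\Phi_N$ converges locally uniformly to an entire function $\Phi$.

Take $X\in\mathcal X_+$ and a real $B$ of rank $K$. For large $N$, the matrix $\mathbf 1\mathbf 1^\top+N^{-1/2}B$ is positive and has rank $K$. The matrix $Q_N(X,B)$ is the column normalization of
$$\operatorname{diag}(p)X\,(\mathbf 1\mathbf 1^\top+N^{-1/2}B).$$
It therefore comes from $\Theta_0$ if $X$ is $K$-generated, and from $\Theta_1^*$ otherwise. By asymptotic unbiasedness, $\Phi(\cdot,B)$ satisfies the hypotheses of Lemma 4, so it vanishes on $\mathcal X$.

By continuity, the same holds for every real $B$. Every subsequential limit of $\Phi_N(X^*,B^*)=\mathbb E_{AW_N}[\phi_N]-\alpha$ is thus zero.

**Part (ii).** Let $\hat P=Y/N$, and measure distances in the Frobenius norm. Let $\psi_N$ reject when
$$\operatorname{dist}(\hat P,\mathcal P_0)>\sqrt{D/(\alpha N)}.$$
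Since $\mathbb E_P\|\hat P-P\|_F^2\le D/N$, Markov's inequality shows that $\psi_N$ is valid.

Choose $Z_0$ of rank $K-1$ with zero row sums and zero column sums, which is possible because $D\ge K$. Set $Z=cZ_0$ with $c>0$, and put $B_0=\operatorname{diag}(w)^{-1}Z_0$. Let $\mathcal S$ be the closed cone of $V\times D$ matrices whose rows lie in the convex hull of at most $K$ of them.

The left kernel of $B_0$ is spanned by $w^\top$, whose entries do not sum to zero. Hence $x\mapsto xB_0$ is injective on vectors that sum to one. Since $X^*$ is not $K$-generated,
$$\delta\equiv\operatorname{dist}(X^*B_0,\mathcal S)>0 .$$

For $Q$ near $p\mathbf 1^\top$, define $u(Q)$ by dividing each row of $Q$ by its mean and subtracting one from each entry. This map is Lipschitz on a neighborhood of $p\mathbf 1^\top$, with some constant $L$ that depends only on $p$ and $D$. By Lemma 1(ii), it sends the elements of $\mathcal P_0$ in that neighborhood into $\mathcal S$. Moreover, $u(AW_N)=cN^{-1/2}X^*B_0$. For large $N$ it follows that
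$$\operatorname{dist}(AW_N,\mathcal P_0)\ge\frac{c\delta}{L\sqrt N}.$$
If $c\delta/L>\sqrt{D/\alpha}$, Markov's inequality now gives
$$\liminf_N\mathbb E_{AW_N}[\psi_N]\ge1-\frac{D}{\big(c\delta/L-\sqrt{D/\alpha}\big)^2}.$$
This is at least $1-\epsilon$ when $c$ is large. $\square$
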